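\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pd}{pd}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bi}{\mathbf{i}}

\title{Parallel tensor-train truncation with dimension-free local errors}
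\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor-train (TT) approximation is often used only through its marginals on a few consecutive modes, yet the standard error bound grows with the order $d$. In this paper, we show that one round of independent SVDs, followed by local corrections of the cores, gives marginals whose accuracy is independent of $d$. Suppose that a tensor has unit norm, mode sizes at least two, and unfoldings that are each within $\epsilon$ of rank $r$ in the Frobenius norm. We construct (1) a train of rank at most $32r$ whose error on every window of $\ell$ consecutive modes is at most $6\sqrt{\ell+1}\,\epsilon$, and (2) if the mode sizes are at least $4r$, a train of rank at most $r$ whose error on a window is bounded using only the singular values discarded inside that window and at its ends. Errors are measured by the purified distance between Gram matrices. The order $\sqrt{\ell}\,\epsilon$ is optimal in the worst case when $\ell\epsilon^2\le1$, and neither Parallel-TTSVD nor the best Frobenius norm approximation has such a guarantee. For bounded windows and mode sizes, previous work required rank $\mathcal{O}(r(\epsilon^{-1}\log r)^{2/3})$ for an error of $\mathcal{O}((\epsilon^2\log r)^{1/3})$.
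\end{abstract}

\section{Introduction}\label{sec:intro}
Wave functions and square roots of probability distributions in many variables are naturally stored as tensors $\cX\in\mathbb{C}^{n_1\times\cdots\times n_d}$ of very high order. The tensor-train (TT) format~\cite{oseledets}, known in physics as a matrix product state, makes this feasible when the unfoldings $X_1,\ldots,X_{d-1}$ have low numerical rank. Suppose that
\begin{equation}\label{eq:assume}
\|\cX\|_F=1,\qquad \sum_{i>r}\sigma_i^2(X_j)\le\epsilon^2,\quad 1\le j\le d-1.
\end{equation}
Then a tensor of TT rank at most $r$ lies within $\sqrt{d-1}\,\epsilon$ of $\cX$~\cite{oseledets}. This says nothing once $d>1+\epsilon^{-2}$. However, one often needs only marginal distributions or short-range correlations, which involve a \emph{window} of $\ell\ll d$ consecutive modes.

Shi, Ruth, and Townsend~\cite{srt} attain the same global bound with Parallel-TTSVD. Their algorithm compresses all the unfoldings independently and then builds each TT core from two neighboring SVDs. The cores in a window are therefore unaffected by the truncations made elsewhere, and one may ask whether the error is just as local: \emph{does the global bound hold on every window at once, with the length of the window in place of $d$?}

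For Parallel-TTSVD itself the answer is no. Truncation damps different parts of a tensor at different rates, so distant truncations can change a marginal almost completely. In this paper, we show that the answer becomes yes, up to absolute constants, if the same SVDs are combined differently. We measure the error on a window $W$ by $\dist_W$, the relative Frobenius error up to scaling and unitary transformations of the modes outside $W$ (see section~\ref{sec:dist}). Our results are as follows.
\begin{itemize}
\item \textbf{Arbitrary mode sizes}: If~\eqref{eq:assume} holds and every $n_k\ge2$, the algorithm Local-TTSVD returns a tensor $\cY$ of TT rank at most $32r$ such that
\[
\dist_W(\cX,\cY)\le 6\sqrt{|W|+1}\,\epsilon\qquad\text{for every window }W.
\]
The constants do not depend on $d$, $r$, or the mode sizes (Theorem~\ref{thm:main}).

\item \textbf{Large mode sizes}: If every $n_k\ge4r$, the rank need not be enlarged, and the bound on $W$ involves only the truncation errors of the unfoldings that touch $W$ (Theorem~\ref{thm:large}).

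\item \textbf{Lower bounds}: With unrestricted mode sizes and $\ell\epsilon^2\le1$, no rank budget that depends only on $r$, $\ell$, and $\epsilon$ improves the order $\sqrt{\ell}\,\epsilon$. For any such budget, Parallel-TTSVD and the best Frobenius norm approximation can have errors close to $\sqrt{1-\epsilon^2}$ on every window (Propositions~\ref{prop:lower} and~\ref{prop:fail}).
\end{itemize}

Local approximation has been studied for quantum spin chains. Huang~\cite{huang15} and Schuch and Verstraete~\cite{sv} obtained locally accurate matrix product operators. Dalzell and Brand\~ao~\cite{db} and Huang~\cite{huang19} obtained a single train, by cutting the chain into long blocks and superposing the translates of the cuts. The superposition multiplies the rank by the block length. The best general bound that we know is~\cite[Lemma~4]{huang19}. Under~\eqref{eq:assume}, for bounded mode sizes and sufficiently large $d$, it gives rank $\mathcal{O}(r(\epsilon^{-1}\log r)^{2/3})$ and error $\mathcal{O}((\epsilon^2\log r)^{1/3})$ for observables on bounded windows. Theorem~\ref{thm:main} replaces these by $32r$ and $\mathcal{O}(\epsilon)$. In other related work, Sun, Shirakawa, and Yunoki~\cite{ssy} bound the global error of simultaneous truncation and point out that it destroys the canonical form. Cedillo Vayson de Pradenne and Cotler~\cite{cc} come within a constant factor of the best rank-$r$ Frobenius error using rank $\mathcal{O}(r)$, independently of $d$. By Proposition~\ref{prop:fail}, guarantees of that kind do not imply local accuracy.

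Our main construction does not cut the chain. It keeps the truncated cores of Parallel-TTSVD and replaces the discarded part of each core by one of size $\mathcal{O}(r)$, using the rank reduction argument of Barvinok~\cite{barvinok} and Pataki~\cite{pataki}. Since the cores are treated independently, neighbors no longer fit together. The new ingredient is a reservoir of $\mathcal{O}(r)$ extra coordinates, of total weight $\mathcal{O}(\epsilon^2)$, that reconnects them exactly.

Section~\ref{sec:background} sets up the notation and a windowed form of the usual truncation estimate. Section~\ref{sec:construct} contains the two constructions. We discuss their cost and prove the lower bounds in section~\ref{sec:examples}, and treat entropy bounds and translation-invariant trains in section~\ref{sec:apps}.

\section{Tensor notation, local errors, and balanced chains}\label{sec:background}
This section collects the facts about Gram matrices and canonical forms that we need.

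\subsection{Tensor notation}
The $j$th unfolding $X_j$ of $\cX$ has rows indexed by modes $1,\ldots,j$ and columns indexed by the other modes. We call this partition \emph{cut} $j$. A tensor has TT rank at most $s$ if all its unfoldings have rank at most $s$. A window is a set $W=\{a,\ldots,b\}$ of modes, and it \emph{touches} the cuts $a-1,\ldots,b$. The matricization $X_{(W)}$ has rows indexed by the modes in $W$.

A \emph{core} is a tensor $\cC\in\mathbb{C}^{s\times n\times s'}$ with slices $C^i=\cC(:,i,:)$. Its left and right Gram matrices are
\[
L(\cC)=\sum_i C^i(C^i)^*,\qquad R(\cC)=\sum_i (C^i)^*C^i,
\]
and both have trace $\|\cC\|_F^2$. The leading $h\times h'$ block of $\cC$ is the core $\cC(1\!:\!h,:,1\!:\!h')$. We write $\|\cdot\|_*$ for the nuclear norm and $\preceq$ for the semidefinite order.

\subsection{Local errors}\label{sec:dist}
For nonzero tensors of the same size, define
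\begin{equation}\label{eq:dist}
\dist_W(\cX,\cY)=\min_{c\in\mathbb{C},\ Q\text{ unitary}}\frac{\|X_{(W)}-cY_{(W)}Q\|_F}{\|\cX\|_F}.
\end{equation}
If $W$ contains every mode, this is the sine of the angle between $\cX$ and $\cY$. Shrinking $W$ allows more unitary transformations, so $\dist_W\le\dist_{W'}$ when $W\subset W'$.

Let $\rho_W(\cX)=X_{(W)}X_{(W)}^*/\|\cX\|_F^2$ be the normalized Gram matrix, or reduced density matrix. Solving the Procrustes problem in~\eqref{eq:dist} gives
\[
\dist_W(\cX,\cY)=\pd(\rho_W(\cX),\rho_W(\cY)),\qquad \pd(\rho,\tau)=\big(1-\|\rho^{1/2}\tau^{1/2}\|_*^2\big)^{1/2}.
\]
The \emph{purified distance} $\pd$ is a metric on positive semidefinite matrices of unit trace, and $\frac12\|\rho-\tau\|_*\le\pd(\rho,\tau)$~\cite{tcr}. Thus $\dist_W$ bounds the total variation distance between the marginals on $W$ of the distributions proportional to $|\cX|^2$ and $|\cY|^2$. Likewise, the expectations of an operator $O$ on $W$ differ by at most $2\|O\|_2\dist_W$. For nonzero matrices $M$ and $N$ of the same size, the Procrustes formula also gives
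\begin{equation}\label{eq:pdbound}
\pd\big(MM^*/\|M\|_F^2,\ NN^*/\|N\|_F^2\big)\le\|M-N\|_F/\|M\|_F.
\end{equation}

\subsection{Balanced chains}\label{sec:chains}
We use a version of Vidal's canonical form~\cite{vidal}. Cores $\cC_k\in\mathbb{C}^{s_{k-1}\times n_k\times s_k}$, with $s_0=s_d=1$, form a \emph{balanced chain} if there are positive definite diagonal \emph{weights} $\Lambda_0,\ldots,\Lambda_d$ such that
\[
L(\cC_k)=\Lambda_{k-1},\qquad R(\cC_k)=\Lambda_k,\qquad 1\le k\le d.
\]
For $W=\{a,\ldots,b\}$, the \emph{window core} $\cC_W$ has slices
\begin{equation}\label{eq:window}
C_W^{\bi}=C_a^{i_a}\Lambda_a^{-1/2}C_{a+1}^{i_{a+1}}\cdots\Lambda_{b-1}^{-1/2}C_b^{i_b},\qquad \bi=(i_a,\ldots,i_b).
\end{equation}
For $W=\{1,\ldots,d\}$ these slices are scalars. They are the entries of a tensor $\cY$ in TT format, which we say the chain \emph{represents}.

By induction on $|W|$, we have $L(\cC_W)=\Lambda_{a-1}$ and $R(\cC_W)=\Lambda_b$. Hence the matrix $U_j$ with rows $C_{\{1,\ldots,j\}}^{\bi}\Lambda_j^{-1/2}$ has orthonormal columns, and the matrix $V_j^*$ with columns $\Lambda_j^{-1/2}C_{\{j+1,\ldots,d\}}^{\bi}$ has orthonormal rows. It follows that $Y_j=U_j\Lambda_j^{1/2}V_j^*$ is an SVD, up to ordering, and $\|\cY\|_F^2=\tr\Lambda_j=\|\cC_W\|_F^2$. Moreover, fixing the indices of $\cY$ in $W$ leaves the matrix $U_{a-1}C_W^{\bi}V_b^*$, where $U_0=V_d=1$. Therefore,
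\begin{equation}\label{eq:local}
\rho_W(\cY)=\rho(\cC_W),\qquad\text{where}\quad \rho(\cC)_{i,i'}=\tr\big(C^i(C^{i'})^*\big)/\|\cC\|_F^2.
\end{equation}
In a balanced chain, the Gram matrix of a window depends only on the cores in that window.

Suppose that balanced chains $(\cC_k)$ and $(\cD_k)$ represent $\cX$ and $\cY$. Let $\cH$ and $\cH'$ be cores of the sizes of $\cC_W$ and $\cD_W$ that agree up to a nonzero scalar and zero padding. If they are nonzero, then $\rho(\cH)=\rho(\cH')$, so~\eqref{eq:pdbound}, \eqref{eq:local}, and the triangle inequality give
\begin{equation}\label{eq:compare}
\dist_W(\cX,\cY)\le\frac{\|\cC_W-\cH\|_F}{\|\cX\|_F}+\frac{\|\cD_W-\cH'\|_F}{\|\cY\|_F}.
\end{equation}
If they are zero, then~\eqref{eq:compare} is trivial. We bound the right-hand side with the next lemma, which adapts the standard truncation argument (see~\cite{vc} and~\cite[Thm.~3.2]{srt}) to a window.

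\begin{lemma}\label{lem:trunc}
Let $(\cC_k)$ be a balanced chain with weights $\Lambda_j$, and let $W=\{a,\ldots,b\}$.
\begin{enumerate}
\item[(a)] Suppose that $\cC_k=\cH_k+\cK_k$ with $\sum_iH_k^i(K_k^i)^*=0$ for $k\in W$. Define $\cH_W$ by~\eqref{eq:window}, with $\cH_k$ in place of $\cC_k$ and the same weights. Then $\|\cC_W-\cH_W\|_F^2\le\sum_{k\in W}\|\cK_k\|_F^2$.
\item[(b)] Let $\Pi_j$ project onto the first $h_j$ coordinates at cut $j$, with $\Pi_0=\Pi_d=1$. Define $\hat\cC_W$ by~\eqref{eq:window}, with $\Pi_{k-1}C_k^i\Pi_k$ in place of $C_k^i$. Then
\[
\|\cC_W-\hat\cC_W\|_F^2\le\sum_{j=a-1}^b\tr\big((I-\Pi_j)\Lambda_j\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is clear if $a=b$. Otherwise, let $W'=\{a,\ldots,b-1\}$ and write
\[
C_W^{\bi,i}-H_W^{\bi,i}=C_{W'}^{\bi}\Lambda_{b-1}^{-1/2}K_b^i+\big(C_{W'}^{\bi}-H_{W'}^{\bi}\big)\Lambda_{b-1}^{-1/2}H_b^i.
\]
The inner product of the two terms vanishes after summing over $i$. The first term has total squared norm $\|\cK_b\|_F^2$, since $R(\cC_{W'})=\Lambda_{b-1}$. The second has total squared norm at most $\|\cC_{W'}-\cH_{W'}\|_F^2$, since $L(\cH_b)=\Lambda_{b-1}-L(\cK_b)\preceq\Lambda_{b-1}$. Induction proves (a).

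For (b), apply (a) with $H_k^i=C_k^i\Pi_k$, for which $\|\cK_k\|_F^2=\tr((I-\Pi_k)\Lambda_k)$. The projectors commute with the weights, so $\hat C_W^{\bi}=\Pi_{a-1}H_W^{\bi}$ and
\[
C_W^{\bi}-\hat C_W^{\bi}=(I-\Pi_{a-1})C_W^{\bi}+\Pi_{a-1}\big(C_W^{\bi}-H_W^{\bi}\big).
\]
These two terms are orthogonal, and the first contributes $\tr((I-\Pi_{a-1})\Lambda_{a-1})$.
\end{proof}

Every tensor $\cX$ of unit norm has a balanced chain that can be formed in parallel. Take compact SVDs $X_j=U_j\Sigma_jV_j^*$, and set $U_0=V_d=\Sigma_0=\Sigma_d=1$. Let $X^{k,i}$ be the matrix obtained by fixing the $k$th index of $\cX$ to $i$, with the earlier modes as rows. Define
\begin{equation}\label{eq:svdchain}
C_k^i=U_{k-1}^*X^{k,i}V_k.
\end{equation}
The columns of $X^{k,i}$ are columns of $X_{k-1}$ and its rows are rows of $X_k$, so $X^{k,i}=U_{k-1}C_k^iV_k^*$. This shows that the chain is balanced with $\Lambda_j=\Sigma_j^2$. It also shows that, for $k<d$, the $i$th block of rows of $U_k=X_kV_k\Sigma_k^{-1}$ is $U_{k-1}C_k^i\Sigma_k^{-1}$, so the chain represents $\cX$. This is the nesting property of~\cite[Thm.~3.1]{srt}. In these terms, Parallel-TTSVD keeps the leading blocks of the cores and weights. The resulting chain is generally not balanced, and~\eqref{eq:local} is lost.

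\section{Locally accurate TT approximations}\label{sec:construct}
In this section, we restore balance after truncation. We treat arbitrary mode sizes in sections~\ref{sec:tail} and~\ref{sec:connect}, and large mode sizes in section~\ref{sec:large}.

\subsection{Shortening the tail of one core}\label{sec:tail}
We first shorten the discarded part, or \emph{tail}, of a single core without regard to its neighbors. The eigenvalues of the tail must stay below a cap $\theta$, because the reservoir will have to supply and absorb them.

\begin{lemma}\label{lem:tail}
Let $\theta>0$, let $r$ be a positive integer, and set $m=6r$. Let $\cC$ be a core with $L(\cC)=P\oplus A$ and $R(\cC)=P'\oplus B$, where $P$ is $h\times h$ and $P'$ is $h'\times h'$. Suppose that
\[
\|A\|_2,\|B\|_2\le\theta,\qquad \tr A,\tr B\le r\theta,\qquad h+\frac{\tr A}{\theta}\le2r,\qquad h'+\frac{\tr B}{\theta}\le2r.
\]
Then there is a core $\cF$, with the same mode size and leading $h\times h'$ block as $\cC$, such that
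\[
L(\cF)=P\oplus\diag(\alpha),\qquad R(\cF)=P'\oplus\diag(\beta),
\]
where $\alpha,\beta\in[0,\theta]^m$ have sums $\tr A$ and $\tr B$, respectively.
\end{lemma}
\begin{proof}
Call an eigenvalue of $A$ or $B$ \emph{free} if it lies in $(0,\theta)$. Let $S$ and $S'$ be the spans of the corresponding eigenvectors of $A$ and $B$, with dimensions $f$ and $f'$. We show that if $\max(f,f')>5r$, then $f+f'$ can be decreased while preserving the hypotheses, the leading block, $P$, $P'$, and both traces. Replacing every slice by its adjoint exchanges the two sides, so we may assume that $f\ge f'$ and $f>5r$.

Decompose the space on which $R(\cC)$ acts as $E\oplus S'\oplus\ker B$, where $E$ is spanned by the first $h'$ coordinates and the $\theta$-eigenspace of $B$. Then $e=\dim E\le h'+\tr B/\theta\le2r$. For a Hermitian matrix $Z$ supported on $S$, put
\[
T(Z)=\sum_i(C^i)^*ZC^i.
\]
This Hermitian matrix vanishes on $\ker B$, because every $C^i$ does. Requiring that it also vanish on $E$ and have zero trace imposes at most
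\[
e^2+2ef'+1\le4r^2+4rf+1<f^2
\]
real linear conditions on $Z$. The last inequality holds since $f(f-4r)\ge(5r+1)(r+1)$. Hence there is a solution $Z\ne0$, and $T(Z)$ is supported on $S'$. We have $\tr(ZL(\cC))=\tr T(Z)=0$, and $L(\cC)$ is positive definite on $S$, so $Z$ has a negative eigenvalue. Scale $Z$ so that its smallest eigenvalue is $-1$.

For $0\le t\le1$, the core with slices $(I+tZ)^{1/2}C^i$ has Gram matrices
\[
(I+tZ)^{1/2}L(\cC)(I+tZ)^{1/2}\qquad\text{and}\qquad R(\cC)+tT(Z).
\]
Only their diagonal blocks on $S$ and $S'$ vary with $t$. Their common trace is constant, and the first $h$ rows of each slice are unchanged. At $t=1$ the block on $S$ is singular. There is therefore a first $t\in(0,1]$ at which an eigenvalue of one of the two blocks reaches $0$ or $\theta$. The core at this value of $t$ has the required properties and a smaller $f+f'$.

After finitely many steps, $f,f'\le5r$. Each of $A$ and $B$ has at most $r$ eigenvalues equal to $\theta$, so both have rank at most $6r$. We diagonalize them by unitary changes of the tail coordinates, and then delete or append zero rows and columns to reach length $m$.
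\end{proof}

\subsection{Connecting the cores through a reservoir}\label{sec:connect}
After Lemma~\ref{lem:tail} is applied to every core, the two cores at a cut disagree. The left one delivers tail weights $\beta$, while the right one expects weights $\alpha$ with the same sum. We resolve this with $m$ auxiliary coordinates of weight $\theta$. They lend $\alpha$ just before the cut, take in $\beta$ just after it, and are then leveled back to $\theta$. A mode of size two lets us split a weight into two parts and merge two parts into one. The following elementary rearrangement, of Steinitz type, ensures that one such step suffices for the leveling.

\begin{lemma}\label{lem:order}
Two vectors $\alpha,\beta\in[0,\theta]^m$ with equal sums can each be reordered so that $z_p=\sum_{q\le p}(\beta_q-\alpha_q)$ lies in $[0,\theta]$ for $0\le p\le m$.
\end{lemma}
\begin{proof}
Sort both vectors decreasingly and put $\delta_p=\beta_p-\alpha_p$. For $p<q$, both $\beta_p-\beta_q$ and $\alpha_p-\alpha_q$ lie in $[0,\theta]$, so $|\delta_p-\delta_q|\le\theta$. We now select the pairs $(\alpha_p,\beta_p)$ one at a time. If the current partial sum is $z\in[0,\theta]$, then the remaining differences sum to $-z$. Let $\delta^-\le0$ be the smallest of them and $\delta^+$ the largest. If $z+\delta^-\ge0$, select $\delta^-$. Otherwise the other remaining differences have a positive sum, so $\delta^+>0$. We then select $\delta^+$, and $0<z+\delta^+<\delta^+-\delta^-\le\theta$.
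\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cX\in\mathbb{C}^{n_1\times\cdots\times n_d}$, with every $n_k\ge2$, satisfy~\eqref{eq:assume} for some integer $r\ge1$ and $\epsilon>0$. There is a nonzero tensor $\cY$ of the same size and of TT rank at most $32r$ such that
\[
\dist_W(\cX,\cY)\le6\sqrt{|W|+1}\,\epsilon\qquad\text{for every window }W.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the two ends.} The cuts $j$ at which $X_j$ has at least $32r$ rows and at least $32r$ columns form an interval. At all other cuts, the rank bound holds for any tensor. If the interval is empty, take $\cY=\cX$. If it is $\{j_0,\ldots,j_1\}$, merge modes $1,\ldots,j_0$ into one mode and modes $j_1+1,\ldots,d$ into another. This preserves~\eqref{eq:assume}. A window of $\ell$ original modes lies in a window of at most $\ell$ new modes, and $\dist_W$ is monotone in $W$. We may therefore assume that $d\ge2$ and $n_1,n_d\ge32r$.

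\emph{Step 2: the tails.} Set $\theta=\epsilon^2/r$ and $m=6r$. For $1\le j\le d-1$, let $h_j$ be the smallest integer $h\ge\min(r,\rank X_j)$ with $\sigma_{h+1}^2(X_j)\le\theta$, where singular values beyond the rank are zero. Put $w_j=\sum_{i>h_j}\sigma_i^2(X_j)$. If $h_j<r$, then $w_j=0$. Otherwise~\eqref{eq:assume} gives $(h_j-r)\theta+w_j\le r\theta$. In both cases,
\[
w_j\le r\theta=\epsilon^2,\qquad h_j+w_j/\theta\le2r.
\]
Set $h_0=h_d=1$ and $w_0=w_d=0$, and let $\hat\Sigma_j$ be the leading $h_j\times h_j$ block of $\Sigma_j$. Lemma~\ref{lem:tail} applies to each core $\cC_k$ in~\eqref{eq:svdchain}. It gives a core $\cF_k$ with the same leading $h_{k-1}\times h_k$ block and
\[
L(\cF_k)=\hat\Sigma_{k-1}^2\oplus\diag(\alpha_{k-1}),\qquad R(\cF_k)=\hat\Sigma_k^2\oplus\diag(\beta_k).
\]
For $1\le j\le d-1$, the vectors $\alpha_j,\beta_j\in[0,\theta]^m$ both sum to $w_j$. We order them by Lemma~\ref{lem:order}, permuting the tail rows of $\cF_{j+1}$ and the tail columns of $\cF_j$ accordingly. With $\alpha_0=\beta_0=0$, we then have
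\[
z_{j,p}=\sum_{q\le p}(\beta_{j,q}-\alpha_{j,q})\in[0,\theta],\qquad z_{j,0}=z_{j,m}=0,\qquad 0\le j\le d-1.
\]

\emph{Step 3: the new chain.} At each cut $1\le j\le d-1$ we use six groups of coordinates, with weights
\begin{equation}\label{eq:weights}
\Gamma_j=\underbrace{\hat\Sigma_j^2}_{\mathsf{H}}\oplus\diag\big(\underbrace{\alpha_j}_{\mathsf{A}},\ \underbrace{\beta_j}_{\mathsf{B}},\ \underbrace{\theta\mathbf{1}-\alpha_j}_{\mathsf{I}},\ \underbrace{\theta\mathbf{1}-\alpha_{j-1}+\beta_{j-1}}_{\mathsf{II}},\ \underbrace{\theta\mathbf{1}}_{\mathsf{III}}\big),
\end{equation}
where $\mathbf{1}$ is the vector of $m$ ones. The weights are nonnegative, and there are $h_j+5m\le32r$ of them. The weights outside group $\mathsf{H}$ sum to $w_j+3m\theta\le19\epsilon^2$, and $\tr\Gamma_j=1+18\epsilon^2$.

For $2\le k\le d-1$, we define a core $\cD_k$ whose rows are the coordinates at cut $k-1$ and whose columns are those at cut $k$. Place $\cF_k$ in the rows $\mathsf{H},\mathsf{A}$ and the columns $\mathsf{H},\mathsf{B}$. Fill in the entries of Table~\ref{tab:reservoir}, and set all other entries to zero.

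\begin{table}[ht]
\centering
\begin{tabular}{lllcl}
\toprule
purpose & row & column & slice & entry\\
\midrule
lend & $\mathsf{III}_p$ & $\mathsf{A}_p$ & 1 & $\sqrt{\alpha_{k,p}}$\\
 & $\mathsf{III}_p$ & $\mathsf{I}_p$ & 2 & $\sqrt{\theta-\alpha_{k,p}}$\\
take in & $\mathsf{B}_p$ & $\mathsf{II}_p$ & 1 & $\sqrt{\beta_{k-1,p}}$\\
 & $\mathsf{I}_p$ & $\mathsf{II}_p$ & 2 & $\sqrt{\theta-\alpha_{k-1,p}}$\\
level & $\mathsf{II}_p$ & $\mathsf{III}_p$ & 1 & $\sqrt{\theta-z_{k-2,p-1}}$\\
 & $\mathsf{II}_p$ & $\mathsf{III}_{p+1}$ & 2 & $\sqrt{z_{k-2,p}}$\\
\bottomrule
\end{tabular}
\caption{The reservoir entries of $\cD_k$, for $1\le p\le m$. The last line is omitted for $p=m$.}
\label{tab:reservoir}
\end{table}

The tabulated entries share no row or column with $\cF_k$, so the Gram matrices of $\cD_k$ are direct sums of those of the two parts. Within a slice, no two tabulated entries share a row or a column. Their Gram matrices are therefore diagonal, with diagonals given by the row and column sums of the squared entries. The sums in the rows $\mathsf{B}_p,\mathsf{I}_p,\mathsf{II}_p,\mathsf{III}_p$ are
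\[
\beta_{k-1,p},\qquad \theta-\alpha_{k-1,p},\qquad \theta-z_{k-2,p-1}+z_{k-2,p}=\theta-\alpha_{k-2,p}+\beta_{k-2,p},\qquad \theta.
\]
The sums in the columns $\mathsf{A}_p,\mathsf{I}_p,\mathsf{II}_p,\mathsf{III}_p$ are
\[
\alpha_{k,p},\qquad \theta-\alpha_{k,p},\qquad \theta-\alpha_{k-1,p}+\beta_{k-1,p},\qquad \theta.
\]
Comparing with~\eqref{eq:weights}, we find that $L(\cD_k)=\Gamma_{k-1}$ and $R(\cD_k)=\Gamma_k$.

Since $n_1,n_d\ge32r$, we can extend the first $h_1$ columns of $U_1$ to a matrix $\tilde U$ with $h_1+5m$ orthonormal columns. In the same way, we extend the first $h_{d-1}$ columns of $V_{d-1}$ to $\tilde V$. Let the slices of $\cD_1$ be the rows of $\tilde U\Gamma_1^{1/2}$, and let those of $\cD_d$ be the columns of $\Gamma_{d-1}^{1/2}\tilde V^*$. A coordinate of weight zero indexes only zero rows and columns, and we delete it. Now $(\cD_k)$ is a balanced chain. It represents a tensor $\cY$ of TT rank at most $32r$ with $\|\cY\|_F^2=1+18\epsilon^2\ge1$.

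\emph{Step 4: the error.} The cores $\cC_k$ and $\cD_k$ have the same leading $h_{k-1}\times h_k$ block, and both chains have the leading weights $\hat\Sigma_j^2$ for $1\le j\le d-1$. Thus the truncated window cores $\hat\cC_W$ and $\hat\cD_W$ of Lemma~\ref{lem:trunc}(b) agree up to zero padding. That lemma gives
\[
\|\cC_W-\hat\cC_W\|_F^2\le(|W|+1)\epsilon^2,\qquad \|\cD_W-\hat\cD_W\|_F^2\le19(|W|+1)\epsilon^2.
\]
The result follows from~\eqref{eq:compare} and $1+\sqrt{19}<6$.
\end{proof}

Algorithm~\ref{alg:local} summarizes the construction. It does not take a window length as input, and one output serves all lengths. For $|W|=d$, the bound recovers the order $\sqrt{d}\,\epsilon$ of the global estimate.

\begin{algorithm}[ht]
\caption{Local-TTSVD: compute a train that is accurate on every window.}
\label{alg:local}
\begin{algorithmic}[1]
\Require A tensor $\cX$ with all $n_k\ge2$, and $r$ and $\epsilon>0$ satisfying~\eqref{eq:assume}
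\Ensure TT cores of a tensor $\cY$ as in Theorem~\ref{thm:main}
\State Merge the end modes as in Step 1, or return $\cX$ in TT format if no cut remains.
\For{each cut $j$, in parallel}
\State Compute $X_j=U_j\Sigma_jV_j^*$ and the integer $h_j$.
\EndFor
\For{each mode $k$, in parallel}
\State Form $\cC_k$ by~\eqref{eq:svdchain} and reduce it to $\cF_k$ by Lemma~\ref{lem:tail}.
\EndFor
\For{each cut $j$, in parallel}
\State Order $\alpha_j$ and $\beta_j$ by Lemma~\ref{lem:order}.
\EndFor
\For{each mode $k$, in parallel}
\State Assemble $\cD_k$ as in Step 3.
\State Set $G_k^i=D_k^i\Gamma_k^{-1/2}$, or $G_k^i=D_k^i$ for the last mode.
\EndFor
\State Split the two merged end cores by exact factorizations.
\end{algorithmic}
\end{algorithm}

\subsection{Keeping the prescribed ranks when the modes are large}\label{sec:large}
When the modes are large, a truncated core has enough unused directions to restore the lost weight without any new coordinates. The correction below is a noncommutative analogue of the rank-one correction used to round a nonnegative matrix to prescribed row and column sums~\cite{awr}.

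\begin{theorem}\label{thm:large}
Let $\|\cX\|_F=1$ and $1\le r_j\le\min(r,\rank X_j)$ for $1\le j\le d-1$, and suppose that every $n_k\ge4r$. Put $\epsilon_j^2=\sum_{i>r_j}\sigma_i^2(X_j)$ and $\epsilon_0=\epsilon_d=0$. There is a tensor $\cY$ such that the nonzero singular values of each $Y_j$ are $\sigma_i(X_j)/(1-\epsilon_j^2)^{1/2}$ for $1\le i\le r_j$, and
\[
\dist_W(\cX,\cY)\le(1+\sqrt2)\Big(\sum_{j=a-1}^b\epsilon_j^2\Big)^{1/2}\qquad\text{for every window }W=\{a,\ldots,b\}.
\]
\end{theorem}
\begin{proof}
Set $r_0=r_d=1$. Let $\cH_k$ be the leading $r_{k-1}\times r_k$ block of the core $\cC_k$ in~\eqref{eq:svdchain}. Let $\Gamma_j$ be the leading $r_j\times r_j$ block of $\Sigma_j^2/(1-\epsilon_j^2)$, which has unit trace. Then $L(\cH_k)\preceq\Gamma_{k-1}$ and $R(\cH_k)\preceq\Gamma_k$. For fixed $k$, take eigendecompositions
\[
\Gamma_{k-1}-L(\cH_k)=\sum_p\lambda_pu_pu_p^*,\qquad \Gamma_k-R(\cH_k)=\sum_q\mu_qv_qv_q^*.
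\]
Both matrices have trace $\kappa_k=1-\|\cH_k\|_F^2\le\epsilon_{k-1}^2+\epsilon_k^2$.

We choose unit vectors $g_{pq}\in\mathbb{C}^{n_k}$ one at a time. Each must be orthogonal to the earlier vectors with the same $p$ or the same $q$, and must satisfy
\[
\sum_i g_{pq}(i)H_k^iv_q=0,\qquad \sum_i g_{pq}(i)u_p^*H_k^i=0.
\]
These are at most $2(r-1)+2r<n_k$ homogeneous linear conditions, so the choice is possible. Define
\[
K_k^i=\sum_{p,q}\sqrt{\lambda_p\mu_q/\kappa_k}\ \overline{g_{pq}(i)}\,u_pv_q^*,
\]
with $\cK_k=0$ if $\kappa_k=0$. The displayed conditions give $\sum_iH_k^i(K_k^i)^*=0$ and $\sum_i(K_k^i)^*H_k^i=0$. The orthogonality conditions give $L(\cK_k)=\sum_p\lambda_pu_pu_p^*$ and $R(\cK_k)=\sum_q\mu_qv_qv_q^*$. Hence the cores $\cD_k=\cH_k+\cK_k$ form a balanced chain with weights $\Gamma_j$. It represents a tensor $\cY$ of unit norm with the stated singular values.

Let $\eta=\sum_{j=a-1}^b\epsilon_j^2$. Lemma~\ref{lem:trunc}(a), applied to $(\cD_k)$, gives $\|\cD_W-\cH_W\|_F^2\le\sum_{k\in W}\kappa_k\le2\eta$. Lemma~\ref{lem:trunc}(b), with $h_j=r_j$, gives $\|\cC_W-\hat\cC_W\|_F^2\le\eta$. The cores $\cH_W$ and $\hat\cC_W$ agree up to zero padding and the factor $\prod_{j=a}^{b-1}(1-\epsilon_j^2)^{1/2}$, so~\eqref{eq:compare} completes the proof.
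\end{proof}

The condition $n_k\ge4r$ holds for the test tensors of orders three and five in~\cite[sect.~4]{srt}, but not for the one of order nine. We do not know whether the rank $32r$ in Theorem~\ref{thm:main} can be lowered to $r$ for small modes.

\section{Complexity and examples}\label{sec:examples}
In this section, we describe the work added to Parallel-TTSVD and give two families of examples that delimit what is possible.

\subsection{Cost of the corrections}
Both constructions use the same $d-1$ independent SVDs as Parallel-TTSVD, although Algorithm~\ref{alg:local} needs the compact SVDs rather than truncated ones. For core $k$, Lemma~\ref{lem:tail} takes at most $\rank X_{k-1}+\rank X_k$ steps. Each step solves one homogeneous linear system and finds $t$ from Hermitian eigenvalue problems. Indeed, the right Gram matrix is affine in $t$, and the left one has the same spectrum as $L(\cC)^{1/2}(I+tZ)L(\cC)^{1/2}$. Once $\cC_k$ is formed, the work is thus polynomial in $n_k$, $r$, and the two adjacent ranks.

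An interior core $\cD_k$ depends only on $\cC_{k-2},\ldots,\cC_{k+1}$, and after the cores $\cF_k$ are computed, each processor needs only $\mathcal{O}(r)$ numbers from its neighbors. In Theorem~\ref{thm:large}, $\cD_k$ depends only on $\cC_k$. These statements assume exact arithmetic. We have not studied rounding errors or optimized the constants.

\subsection{Optimality of the error bound}
Both examples use the tensor $M^{\otimes t}$ of order $2t$ with entries $M_{i_1i_2}\cdots M_{i_{2t-1}i_{2t}}$, where $\|M\|_F=1$. Let $\mu$ be the Frobenius norm of a best rank-$s$ approximation of $M$, and let $\cY$ have TT rank at most $s$. Every slice $\cY(:,:,i_3,\ldots,i_{2t})$ has rank at most $s$, so its inner product with $M$ has modulus at most $\mu$ times its norm. Contracting the first two modes of $\cY$ with $\overline{M}$ therefore leaves a tensor of norm at most $\mu\|\cY\|_F$, whose TT rank is again at most $s$. Repeating this argument gives
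\begin{equation}\label{eq:overlap}
\big\|\operatorname{vec}(M^{\otimes u})^*\,Y_{(W)}\big\|_2\le\mu^u\|\cY\|_F,\qquad W=\{1,\ldots,2u\},\quad u\le t.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $s\ge1$, $0<\epsilon<1$, and let $d$ be even. There is a tensor $\cX$ of order $d$ and mode size $2s+1$ that satisfies~\eqref{eq:assume} with $r=1$ and has the following property. For every nonzero $\cY$ of TT rank at most $s$ and every even $\ell\le d$,
\[
\dist_{\{1,\ldots,\ell\}}(\cX,\cY)^2\ge1-e^{-\ell\epsilon^2/4}.
\]
\end{proposition}
\begin{proof}
Let $M$ be diagonal, with one entry $\sqrt{1-\epsilon^2}$ and $2s$ entries $\epsilon/\sqrt{2s}$, and take $\cX=M^{\otimes d/2}$. The even unfoldings have rank one and the odd ones have the singular values of $M$, so~\eqref{eq:assume} holds. A rank-$s$ truncation of $M$ discards at least $s$ of the $2s$ equal entries, so $\mu^2\le1-\epsilon^2/2$. For $W=\{1,\ldots,\ell\}$, the matrix $\rho_W(\cX)$ is the projector onto $x=\operatorname{vec}(M^{\otimes\ell/2})$. By~\eqref{eq:overlap},
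\[
1-\dist_W(\cX,\cY)^2=x^*\rho_W(\cY)x\le\mu^{\ell}\le e^{-\ell\epsilon^2/4}.\qedhere
\]
\end{proof}

When $\ell\epsilon^2\le1$, the lower bound is at least $\ell\epsilon^2/5$. The error in Theorem~\ref{thm:main} is therefore optimal up to an absolute constant in this range, even if $32r$ is replaced by any function of $r$, $\ell$, and $\epsilon$.

\subsection{Failure of Frobenius norm approximation}
The next example shows that the corrections cannot be omitted, even if a larger rank is allowed.

\begin{proposition}\label{prop:fail}
Let $s\ge2$ and $0<\epsilon<1$. There are tensors $\cX^{(t)}$ of order $2t$ and mode size $s+2$ that satisfy~\eqref{eq:assume} with $r=2$ and have the following property. Let $\cY^{(t)}$ be either the output of Parallel-TTSVD with ranks capped at $s$, or a best Frobenius norm approximation of TT rank at most $s$. Then
\[
\min_W\dist_W(\cX^{(t)},\cY^{(t)})\to\sqrt{1-\epsilon^2}\qquad\text{as }t\to\infty.
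\]
\end{proposition}
\begin{proof}
Let $M=\diag(0,\xi_1,\ldots,\xi_{s+1})$ have unit Frobenius norm, with $\xi_1>\cdots>\xi_{s+1}>0$ and $\xi_1^2>1-\epsilon^2$. Let $\cE$ be the tensor of order $2t$ whose only nonzero entry is $\cE_{1,\ldots,1}=1$, and put
\[
\cX^{(t)}=\epsilon\,\cE+\sqrt{1-\epsilon^2}\,M^{\otimes t}.
\]
The even unfoldings have rank two. The odd ones have singular values $\epsilon$ and $\sqrt{1-\epsilon^2}\,\xi_p$, so~\eqref{eq:assume} holds with $r=2$. Also, $\dist_W(\cX^{(t)},\cE)=\sqrt{1-\epsilon^2}$ for every $W$. By the triangle inequality, it suffices to show that the angle between $\cY^{(t)}$ and $\cE$ tends to zero.

Since $\epsilon>\xi_2$, Parallel-TTSVD returns $\epsilon\,\cE+\sqrt{1-\epsilon^2}\,\hat M^{\otimes t}$, where $\hat M$ keeps only $\xi_1,\ldots,\xi_{s-1}$. The second term tends to zero because $\|\hat M\|_F<1$. If $\cY^{(t)}$ is a best approximation, then its normalization $\mathcal{Z}$ maximizes $|\langle\cX^{(t)},\cdot\rangle|$ over unit tensors of TT rank at most $s$. Comparing with $\cE$ and using~\eqref{eq:overlap}, we obtain
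\[
\epsilon\le|\langle\cX^{(t)},\mathcal{Z}\rangle|\le\epsilon|\langle\cE,\mathcal{Z}\rangle|+\mu^t.
\]
Here $\mu<1$, since $\rank M=s+1$. Hence $|\langle\cE,\mathcal{Z}\rangle|\to1$.
\end{proof}

\section{Tensors with bounded entropy and translation-invariant trains}\label{sec:apps}
Compressibility of a wave function is often expressed through the entropies of its unfoldings. With $\lambda_i=\sigma_i^2(X_j)$, the R\'enyi entropy of index $0<\gamma<1$ at cut $j$ is $(1-\gamma)^{-1}\log\sum_i\lambda_i^\gamma$. The entropy of index $\gamma=1$ is $-\sum_i\lambda_i\log\lambda_i$.

\begin{corollary}\label{cor:entropy}
Let $\cX$ have unit norm, mode sizes at least two, and entropy of index $\gamma\in(0,1]$ at most $S$ at every cut. Given $\ell\ge1$ and $\delta>0$, put $K=36(\ell+1)/\delta^2$. There is a tensor $\cY$ with $\dist_W(\cX,\cY)\le\delta$ for all $|W|\le\ell$, whose TT rank is at most
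\[
32\big\lceil e^SK^{\gamma/(1-\gamma)}\big\rceil\quad\text{if }\gamma<1,\qquad 32\big\lceil e^{SK}\big\rceil\quad\text{if }\gamma=1.
\]
\end{corollary}
\begin{proof}
If $\gamma<1$, then $\lambda_{r+1}^\gamma\le e^{(1-\gamma)S}/r$, which gives the standard estimate~\cite{vc}
\[
\sum_{i>r}\lambda_i\le\lambda_{r+1}^{1-\gamma}\sum_i\lambda_i^\gamma\le(e^S/r)^{(1-\gamma)/\gamma}.
\]
If $\gamma=1$, then $\lambda_i\le1/(r+1)$ for $i>r$, so $\sum_{i>r}\lambda_i\le S/\log(r+1)$. In each case, apply Theorem~\ref{thm:main} with $\epsilon^2=1/K$.
\end{proof}

For fixed $\gamma<1$, $S$, and $\ell$, the rank is $\mathcal{O}(\delta^{-2\gamma/(1-\gamma)})$. The bound in~\cite[Thm.~1]{huang19} is $\delta^{-1-3\gamma/(1-\gamma)}$ up to logarithms, for bounded mode sizes and the weaker trace distance. Our exponent is optimal for $\dist_W$ when $S>0$, $\ell$ is even, and the mode sizes are unrestricted. To see this, take $\delta<1/2$ and $\epsilon^2=8\delta^2/\ell$ in Proposition~\ref{prop:lower}, so that every train of rank at most $s$ has error greater than $\delta$ on some window of length $\ell$. That tensor has $\sum_i\lambda_i^\gamma\le1+(2s)^{1-\gamma}\epsilon^{2\gamma}$. Its entropy is thus at most $S$ for all $s$ up to a constant multiple of $(\ell/\delta^2)^{\gamma/(1-\gamma)}$.

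Finally, simulations of infinite chains repeat a single core~\cite{vhv}. Its Gram matrices on windows are defined by~\eqref{eq:window} and~\eqref{eq:local}. Because Table~\ref{tab:reservoir} treats all modes alike, our construction preserves this structure.

\begin{corollary}\label{cor:uniform}
Let $\cC$ be a core of mode size $n\ge2$ with $L(\cC)=R(\cC)=\diag(\lambda_1,\ldots,\lambda_N)$, where $\lambda_1\ge\cdots\ge\lambda_N>0$ sum to one. Suppose that $\sum_{i>r}\lambda_i\le\epsilon^2$ for some $r\ge1$ and $\epsilon>0$. There is a core $\cD\in\mathbb{C}^{s\times n\times s}$, with $s\le32r$ and $L(\cD)=R(\cD)$ diagonal and positive definite, such that the chains that repeat $\cC$ and $\cD$ satisfy
\[
\pd\big(\rho(\cC_W),\rho(\cD_W)\big)\le6\sqrt{|W|+1}\,\epsilon\qquad\text{for every finite window }W.
\]
\end{corollary}
\begin{proof}
Apply Step 2 of the proof of Theorem~\ref{thm:main} once, to $\cC$. This gives one core $\cF$ and vectors $\alpha$ and $\beta$ with equal sums, which we order by Lemma~\ref{lem:order} and use at every cut. The weights~\eqref{eq:weights} and the interior core of Step 3 then do not depend on the position. Step 4 involves only the cores in $W$, so it applies unchanged.
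\end{proof}

\begin{thebibliography}{99}
\bibitem{awr} J.~Altschuler, J.~Weed, and P.~Rigollet, \emph{Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration}, in Advances in Neural Information Processing Systems 30, 2017.
\bibitem{barvinok} A.~I. Barvinok, \emph{Problems of distance geometry and convex properties of quadratic maps}, Discrete Comput. Geom., 13 (1995), pp.~189--202.
\bibitem{cc} C.~Cedillo Vayson de Pradenne and J.~Cotler, \emph{Proper agnostic learning of matrix product states and tree tensor networks}, arXiv:2609.30148, 2026.
\bibitem{db} A.~M. Dalzell and F.~G. S.~L. Brand\~ao, \emph{Locally accurate MPS approximations for ground states of one-dimensional gapped local Hamiltonians}, Quantum, 3 (2019), 187.
\bibitem{huang15} Y.~Huang, \emph{Computing energy density in one dimension}, arXiv:1505.00772, 2015.
\bibitem{huang19} Y.~Huang, \emph{Approximating local properties by tensor network states with constant bond dimension}, arXiv:1903.10048, 2019 (revised version).
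\bibitem{oseledets} I.~V. Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput., 33 (2011), pp.~2295--2317.
\bibitem{pataki} G.~Pataki, \emph{On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues}, Math. Oper. Res., 23 (1998), pp.~339--358.
\bibitem{sv} N.~Schuch and F.~Verstraete, \emph{Matrix product state approximations for infinite systems}, arXiv:1711.06559, 2017.
\bibitem{srt} T.~Shi, M.~Ruth, and A.~Townsend, \emph{Parallel algorithms for computing the tensor-train decomposition}, arXiv:2111.10448, 2021.
\bibitem{ssy} R.-Y. Sun, T.~Shirakawa, and S.~Yunoki, \emph{Improved real-space parallelizable matrix-product state compression and its application to unitary quantum dynamics simulation}, arXiv:2312.02667, 2023.
\bibitem{tcr} M.~Tomamichel, R.~Colbeck, and R.~Renner, \emph{Duality between smooth min- and max-entropies}, IEEE Trans. Inform. Theory, 56 (2010), pp.~4674--4681.
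\bibitem{vhv} L.~Vanderstraeten, J.~Haegeman, and F.~Verstraete, \emph{Tangent-space methods for uniform matrix product states}, arXiv:1810.07006, 2018.
\bibitem{vc} F.~Verstraete and J.~I. Cirac, \emph{Matrix product states represent ground states faithfully}, Phys. Rev. B, 73 (2006), 094423.
\bibitem{vidal} G.~Vidal, \emph{Efficient classical simulation of slightly entangled quantum computations}, Phys. Rev. Lett., 91 (2003), 147902.
\end{thebibliography}

\end{document}
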